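\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Complete separation criteria for context-specific independence in graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Context-specific graphical models allow an edge to vanish for particular values of other variables. Interpreting such a model requires knowing which further independencies follow from its local restrictions, and the separation criteria in use can miss some of them. Here we solve this implication problem for stratified graphical models and for labeled directed acyclic graphs by giving a necessary and sufficient criterion for each class. The undirected criterion applies to every log-linear model containing the main effects, hierarchical or not, and leads to a classification of the log-linear models that independence can define. The directed criterion is d-separation with each directed segment of a connecting walk required to be active in some outcome. We also determine the complexity of these problems. For binary stratified graphs, model equivalence is decidable in polynomial time when each context fixes at most one variable, and is PSPACE-complete when it may fix two. Positivity is the source of this difficulty. Without it the usual axioms of context-specific independence are complete for saturated premises, whereas with it no system of rules with boundedly many premises is complete.
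\end{abstract}

\section{Introduction}
Graphical models owe their interpretability to the fact that all their conditional independencies can be read from the graph. Separation in undirected graphs and d-separation in directed graphs are complete, in the sense that every independence they do not detect fails for some distribution in the model \citep{Geiger90,Geiger93,Meek95}. Many extensions allow an independence to hold only in a specified context. These include Bayesian networks with local structure \citep{Boutilier96}, labeled graphical models \citep{Corander03}, context-specific interaction models \citep{Hojsgaard04}, staged trees \citep{Smith08}, stratified graphical models \citep[SGMs,][]{Nyman14a} and labeled directed acyclic graphs \citep[LDAGs,][]{Pensar15}.

The standard way of reading such a model is to delete the edges that vanish in a given context and then apply ordinary separation \citep{Boutilier96,Hojsgaard04}. This is sound but not in general complete \citep{Koller09}. \citet{Corander19} introduced additional inference rules and proved that deciding implication in an LDAG is coNP-hard. Results for special classes of staged trees were obtained by \citet{Thwaites15} and by \citet{Alexandr22}, who describe the general characterization of the implied statements as an important open problem.

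\citet{Nyman14b} showed that strata impose linear, and often non-hierarchical, restrictions on the log-linear parameters, and they allowed strata to overlap arbitrarily. Their work leaves two questions of interpretation. The first is which independencies such a model actually has. The second, posed at the end of their article, is which other non-hierarchical restrictions can be interpreted in the same way.

We answer the first question for SGMs and LDAGs with arbitrary finite outcome spaces. The answers cover all marginal, conditional and context-specific statements, so they also apply when some variables are unobserved. For the second question, we show that SGMs are the only log-linear models definable by such statements, which extends a theorem of \citet{Matus12}, and we identify the larger class obtained from independence of arbitrary events. Finally, we show that reasoning about contexts differs sharply from ordinary graphical reasoning. Even deciding whether an edge of a stratified graph is redundant is PSPACE-complete.

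The article is organized as follows. Section 2 introduces the notation and a factorization lemma. Section 3 gives the undirected criterion and the classification, and Section 4 gives the directed criterion. Axioms are considered in Section 5 and computational complexity in Section 6. The last section discusses the remaining questions.

\section{Context-specific graphical models}
Let $\Delta$ be a finite set of nodes. Each variable $X_\delta$, $\delta\in\Delta$, has a finite outcome space with at least two values. A \textit{context} $c$ assigns values to a set of nodes, always denoted by $C$, and we write $x\in c$ if the outcome $x$ agrees with this assignment.

\begin{definition} Statement.
For disjoint sets $A,B,S,C$, the statement $X_A\perp X_B\mid X_S,c$ asserts that $X_A$ and $X_B$ are independent given $X_S=x_S$ and $c$, whenever this condition has positive probability. It is saturated if $A\cup B\cup S\cup C=\Delta$. A saturated statement with $A=\{\delta\}$ and $B=\{\gamma\}$ is called local and is denoted by $[\delta,\gamma\mid c]$.
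\end{definition}

A model \textit{implies} a statement if all its distributions satisfy it. Every statement is a conjunction of statements with $S=\varnothing$, so it suffices to give criteria for these. Distributions are strictly positive unless stated otherwise.

By a \textit{log-linear model} we mean the set $\mathcal M(V)$ of distributions proportional to $e^f$, $f\in V$, where $V$ is a linear space of functions containing all functions of a single variable. The local statement $[\delta,\gamma\mid c]$ says that $f$ is additive in $(x_\delta,x_\gamma)$ whenever the remaining coordinates are fixed in agreement with $c$. This restriction is linear and does not constrain the main effects.

\begin{definition} Stratified graphical model.
A stratified graph (SG) is a list of local statements. Its model, an SGM, is the log-linear model consisting of the positive distributions that satisfy them.
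\end{definition}

A missing edge is represented by $[\delta,\gamma\mid\varnothing]$, and each instance $c$ of a stratum by $[\delta,\gamma\mid c]$. These are the models of \citet{Nyman14b}. Their requirement of a chordal underlying graph does not restrict the class, since any list can be written as strata on the complete graph.

For binary variables we write $f(x)=\sum_{A\subseteq\Delta}\phi_A\prod_{\zeta\in A}x_\zeta$. Let $\partial_\zeta f$ be the difference between the values of $f$ at $x_\zeta=1$ and $x_\zeta=0$, and let $\partial_T=\prod_{\zeta\in T}\partial_\zeta$. As in \citet[Theorem 1]{Nyman14b}, the statement $[\delta,\gamma\mid c]$ becomes
\begin{equation}
\label{eq:local}
\partial_{\{\delta,\gamma\}}f(x)=\sum_{B\subseteq Z(x)}\phi_{B\cup\{\delta,\gamma\}}=0\qquad\text{for all }x\in c,
\end{equation}
where $Z(x)=\{\zeta\notin\{\delta,\gamma\}:x_\zeta=1\}$.

Both separation theorems use the following elementary lemma. Arguments of this kind appear in the factorization of multilinear polynomials \citep{Shpilka10} and in the characterization of independencies that hold under all product distributions \citep{Garrabrant21,Garrabrant24}.

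\begin{lemma}
\label{lem:factor}
Let a set of indeterminates be divided into blocks. Let $(Q_{ab})$ be a matrix of non-zero real polynomials, each of degree at most one in every block, whose $2\times2$ minors all vanish. Then the blocks can be divided into two groups $U$ and $W$ such that $Q_{ab}=g_ah_b$, where the polynomials $g_a$ involve only $U$ and the polynomials $h_b$ only $W$.
\end{lemma}
\begin{proof}
Let $(g_a)$ be the first column divided by the greatest common divisor of its entries. Column $b$ equals $h_b\cdot(g_a)$ for a rational function $h_b$, which is a polynomial because the $g_a$ have no common factor. If a block occurred in some $g_a$ and some $h_b$, then $Q_{ab}$ would have degree at least two in that block.
\end{proof}

\section{Separation and the log-linear parameterization}

\begin{definition} Context graph.
The context graph $G_c$ of a log-linear model has node set $\Delta\setminus C$. Two nodes $\delta$ and $\gamma$ are adjacent unless the model implies $[\delta,\gamma\mid c]$.
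\end{definition}

The context graph is found by linear algebra, since a linear restriction is implied exactly when it is a linear combination of the defining restrictions. It can have fewer edges than the listed strata suggest. Statements that are not saturated involve sums of probabilities and are non-linear in $f$. Nevertheless, the context graphs determine all of them.

\begin{theorem}
\label{th:undirected}
A log-linear model implies $X_A\perp X_B\mid c$ if and only if no path in $G_c$ joins $A$ to $B$. Almost every distribution in the model satisfies only the implied statements.
\end{theorem}
\begin{proof}
Given $c$, each distribution in the model is positive and pairwise Markov with respect to $G_c$. By the Hammersley--Clifford theorem, the components of $G_c$ are independent given $c$. This proves sufficiency.

Conversely, suppose that the statement is implied, and take $\delta\in A$ and $\gamma\in B$. For each edge $\{\alpha,\beta\}$ of $G_c$, the functions satisfying $[\alpha,\beta\mid c]$ form a proper subspace of $V$. Choose $f\in V$ outside these finitely many subspaces. With one block of indeterminates $t_\zeta=(t_{\zeta,v})_v$ for each $\zeta\in\Omega=\Delta\setminus(C\cup\{\delta,\gamma\})$, set
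\[
Q_{ab}(t)=\sum_{x\in c:\ x_\delta=a,\ x_\gamma=b}e^{f(x)}\prod_{\zeta\in\Omega}t_{\zeta,x_\zeta}.
\]
For positive $t$, the function $f+\sum_\zeta\log t_{\zeta,x_\zeta}$ belongs to $V$, so its distribution satisfies $X_\delta\perp X_\gamma\mid c$. The minors of $(Q_{ab})$ therefore vanish for all positive $t$, and hence identically. Apply Lemma \ref{lem:factor} and substitute a unit vector for each block. This gives a partition $\Omega=U\cup W$ and a factorization
\[
e^{f(x)}=g(x_\delta,x_U)\,h(x_\gamma,x_W),\qquad x\in c.
\]
Thus $f$ satisfies $[\alpha,\beta\mid c]$ for all $\alpha\in U\cup\{\delta\}$ and $\beta\in W\cup\{\gamma\}$. By the choice of $f$, none of these pairs is an edge, and no path joins $\delta$ to $\gamma$.

Finally, a statement that is not implied holds only on the zero set of a non-zero analytic function on $V$, and there are finitely many statements.
\end{proof}

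A set of positive distributions is \textit{log-convex} if it is closed under normalized weighted geometric means. \citet{Matus12} proved that a log-convex set defined by ordinary conditional independencies is an undirected graphical model. SGMs have the same status in the presence of contexts.

\begin{theorem}
\label{th:convex}
Let $\mathcal M$ be the set of positive distributions satisfying an arbitrary family of statements, saturated or not. Then $\mathcal M$ is log-convex if and only if it is an SGM.
\end{theorem}
\begin{proof}
Every SGM is log-convex. Conversely, let $V$ consist of the functions $f$ for which the normalization of $e^f$ lies in $\mathcal M$. This set is convex and is defined by analytic equations, so it contains the line through any two of its points. It also contains all sums of functions of a single variable, because product distributions satisfy every statement. Hence $\mathcal M=\mathcal M(V)$ is a log-linear model.

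Let $\mathcal M'\supseteq\mathcal M$ be the SGM defined by all local statements implied by $\mathcal M$. The two models have the same context graphs, so by Theorem \ref{th:undirected} they imply the same statements. In particular, $\mathcal M'$ satisfies the statements defining $\mathcal M$, which gives $\mathcal M'=\mathcal M$.
\end{proof}

Further interpretable restrictions can therefore only come from a wider notion of statement. Consider independence of two arbitrary events given a third. This includes independence between arbitrary functions of the variables, given any information about the outcome. For binary variables, define a \textit{linked context} for $\{\delta,\gamma\}$ to be an event that sets every other variable equal to one of $0$, $1$, $X_\delta$, $1-X_\delta$, $X_\gamma$ or $1-X_\gamma$.

\begin{theorem}
\label{th:events}
A binary log-linear model can be defined by conditional independencies between events if and only if it can be defined by restrictions $X_\delta\perp X_\gamma\mid H$, where each $H$ is a linked context for the corresponding pair $\{\delta,\gamma\}$.
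\end{theorem}
\begin{proof}
Only necessity needs proof. An independence between events has the form $P(E_{00})P(E_{11})=P(E_{01})P(E_{10})$ for four disjoint events. If it holds throughout $\mathcal M(V)$, then
\[
\sum_{(x,y)\in E_{00}\times E_{11}}e^{f(x)+f(y)}=\sum_{(x',y')\in E_{01}\times E_{10}}e^{f(x')+f(y')},\qquad f\in V.
\]
Exponentials of distinct linear functionals are linearly independent. The terms on the two sides can therefore be matched bijectively so that
\begin{equation}
\label{eq:four}
f(x)+f(y)=f(x')+f(y'),\qquad f\in V,
\end{equation}
for each matched pair. These equations hold in the model and together imply the given independence. Collecting them over all the defining independencies yields a system that defines the model.

Applying \eqref{eq:four} to the main effects gives $x+y=x'+y'$, and the four outcomes are distinct. The nodes where $x$ and $y$ differ are thus divided into non-empty sets $U$ and $W$, with $x'$ obtained from $x$ by changing $U$, and $y'$ by changing $W$. For $\delta\in U$ and $\gamma\in W$, the event $H=\{x,y,x',y'\}$ is a linked context, and \eqref{eq:four} states that $X_\delta\perp X_\gamma\mid H$.
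\end{proof}

\noindent As an example, take three binary variables. The non-hierarchical restriction $\phi_{12}=\phi_{13}$ means $X_1\perp X_2\mid X_3\ne X_2$, while $\phi_{12}+\phi_{13}+\phi_{123}=0$ means $X_1\perp X_2\mid X_3=X_2$. Neither model is an SGM. The only restriction of the hierarchical model $\phi_{123}=0$ involves eight outcomes, so this model cannot be defined by independence of events.

\section{Separation in labeled directed graphs}
Let the nodes be ordered as $1,\ldots,d$. In a \textit{staged model}, the outcomes of the variables preceding each node $i$ are partitioned into \textit{stages} of $i$. Let $s_i(x)$ be the stage of $i$ visited by the outcome $x$. The model consists of the distributions
\[
P(x)=\prod_{i=1}^d\theta_{s_i(x)}(x_i),
\]
with a separate positive probability vector $\theta_s$ for each stage $s$.

In an LDAG, an edge $j\to i$ may carry a label, which lists contexts on the other parents of $i$ in which the conditional distribution of $X_i$ does not depend on $X_j$. Under a topological ordering this is a staged model. Two outcomes share a stage of $i$ if they are joined by a sequence of changes of single coordinates, each concerning either a non-parent or a parent whose label is satisfied.

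\begin{definition} Ancestor in a context.
For $j<i$, the edge $j\to i$ is active at $x$ if $s_i$ is not constant when $x_j$ varies and the other coordinates are kept fixed. A directed path is active at $x$ if all its edges are. A node $k\notin C$ is a $c$-ancestor of $i$ if $k=i$, or if some directed path from $k$ to $i$, with no interior node in $C$, is active at some $x\in c$.
\end{definition}

\begin{theorem}
\label{th:directed}
A staged model, and in particular an LDAG, implies $X_A\perp X_B\mid c$ if and only if there is no sequence
\[
i_0\in A,\qquad i_1,\ldots,i_{m-1}\in C,\qquad i_m\in B\qquad(m\ge1)
\]
in which every two consecutive nodes have a common $c$-ancestor. Almost every distribution in the model satisfies only the implied statements.
\end{theorem}

In other words, dependence requires a walk from $A$ to $B$ whose colliders lie in $C$, whose other nodes lie outside $C$, and each of whose maximal directed segments is active at some outcome in $c$. Different segments may use different outcomes.

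For the proof we use response functions \citep{Balke94}. A \textit{mechanism} $\sigma$ assigns a value $\sigma_s$ of $X_i$ to every stage $s$ of every node $i\notin C$. It determines an outcome $x(\sigma)\in c$ recursively, by taking $x_i$ from $c$ for $i\in C$ and setting $x_i=\sigma_{s_i(x)}$ otherwise. Let
\[
F_i(\sigma)=\begin{cases}x_i(\sigma),&i\notin C,\\ s_i(x(\sigma)),&i\in C,\end{cases}
\]
and let $I_i$ be the set of stages $s$ such that $F_i$ depends on $\sigma_s$.

\begin{lemma}
\label{lem:paths}
The set $I_i$ contains a stage of $k$ if and only if $k$ is a $c$-ancestor of $i$.
\end{lemma}
\begin{proof}
We may assume $k\notin C$ and $k<i$, as the other cases are immediate. Note that the activity of an edge $j\to l$ depends only on coordinates that precede $l$ and differ from $j$.

Suppose that two mechanisms differ at a single stage of $k$ and give different values of $F_i$. Denote their outcomes by $x$ and $y$. Let $k=j_0<\cdots<j_{r-1}$ be the nodes preceding $i$ at which they differ, none of which is in $C$, and put $j_r=i$. The mechanisms agree at all stages of $j_1,\ldots,j_r$, so $s_{j_b}(x)\ne s_{j_b}(y)$ for $1\le b\le r$.

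Call a change of coordinate $j_a$ at an outcome $u$ \textit{legal} if $a=0$, or if a directed path from $k$ to $j_a$ within $\{j_0,\ldots,j_a\}$ is active at $u$. We show by induction on $b$ that legal changes of $j_0,\ldots,j_{b-1}$ lead from $x$ to an outcome agreeing with $y$ before $j_b$. For $b=1$, change $k$. Given such a sequence for $b$, some step must alter the stage of $j_b$. If that step changes $j_a$ at $u$, then $j_a\to j_b$ is active at $u$, and so is a path from $k$ to $j_b$. If $b=r$, this proves that $k$ is a $c$-ancestor of $i$. Otherwise, insert at $u$ the legal change of coordinate $j_b$ to $y_{j_b}$. The other steps remain legal because they concern earlier nodes, which completes the induction.

Conversely, among all paths showing that $k$ is a $c$-ancestor of $i$, choose a shortest one, $k=j_0\to\cdots\to j_r=i$. Let $R$ be the non-empty set of outcomes in $c$ at which it is active. By minimality,
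\begin{equation}
\label{eq:shortcut}
j_a\to j_b\text{ is inactive at every }u\in R\text{ whenever }b\ge a+2.
\end{equation}
We claim that $R$ is closed under changes of coordinate $j_a$, and prove this for $a=r-1,\ldots,0$ in turn. Let $u\in R$. For $b\le a+1$, the activity of $j_{b-1}\to j_b$ does not depend on coordinate $j_a$. For $b\ge a+2$, all outcomes obtained from $u$ by varying $j_{b-1}$ are already known to lie in $R$. By \eqref{eq:shortcut}, changing $j_a$ alters the stage of $j_b$ at none of them, so $j_{b-1}\to j_b$ remains active. This proves the claim.

Fix $u\in R$ and let the coordinates $j_0,\ldots,j_{r-1}$ vary freely. By the claim and \eqref{eq:shortcut}, the stage of $j_b$ is then a non-constant function of coordinate $j_{b-1}$ alone. We can therefore choose $x,y\in c$ that agree outside the path and visit different stages at each of $j_1,\ldots,j_r$. If $i\notin C$, we also choose $x_i\ne y_i$. Up to and including node $i$, the only stage visited by both outcomes at which they take different values is $s_k(x)$. Their first $i$ coordinates are hence generated by two mechanisms that differ only at this stage, and these mechanisms give different values of $F_i$.
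\end{proof}

\begin{lemma}
\label{lem:common}
The sets $I_i$ and $I_j$ intersect if and only if $i$ and $j$ have a common $c$-ancestor.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:paths}, it suffices to show that $I_i$ and $I_j$ intersect if they contain distinct stages $s$ and $s'$, respectively, of the same node. The set of mechanisms at which changing $\sigma_s$ can alter $F_i$ is non-empty and is determined by the coordinates in $I_i$. The outcome of each such mechanism visits $s$. The same holds for $s'$, $F_j$ and $I_j$. If $I_i$ and $I_j$ were disjoint, some mechanism would belong to both sets, and its outcome would visit two stages of one node.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:directed}]
For a stage $e$ of a node in $C$, let $w_e$ be the probability that $\theta_e$ gives to the value prescribed by $c$. If the coordinates $\sigma_s$ are drawn independently from $\theta_s$, then
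\begin{equation}
\label{eq:mechanism}
P(x_A,x_B,c)=\mathrm E\Big[\prod_{i\in A\cup B}\mathbf 1\{F_i(\sigma)=x_i\}\prod_{i\in C}w_{F_i(\sigma)}\Big].
\end{equation}

Suppose that there is no connecting sequence. Let $A^*$ consist of $A$ and the nodes of $C$ reachable from it by sequences in which consecutive nodes share a $c$-ancestor. Let $B^*=B\cup(C\setminus A^*)$. By Lemma \ref{lem:common}, the factors of \eqref{eq:mechanism} indexed by $A^*$ and by $B^*$ depend on disjoint sets of coordinates. The expectation is thus a function of $x_A$ times a function of $x_B$, and the statement holds.

Now suppose that a sequence joins $\delta\in A$ to $\gamma\in B$, but that the statement is implied. By \eqref{eq:mechanism}, $Q_{ab}=P(X_\delta=a,X_\gamma=b,c)$ is a non-zero polynomial in the $w_e$ and the free coordinates of the $\theta_s$, of degree at most one in the block belonging to each stage. Its minors vanish on an open set and hence identically. Lemma \ref{lem:factor} gives groups $U,W$ and a factorization $Q_{ab}=g_ah_b$. Substituting the point mass at $\sigma_s$ for each $\theta_s$ yields
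\[
\mathbf 1\{F_\delta(\sigma)=a\}\,\mathbf 1\{F_\gamma(\sigma)=b\}\prod_{i\in C}w_{F_i(\sigma)}=g_a(\sigma_U,w_U)\,h_b(\sigma_W,w_W).
\]
Put $g=\sum_a g_a$ and $h=\sum_b h_b$. When every $w_e=1$ we have $gh=1$ and $\mathbf 1\{F_\delta=a\}=g_a/g$. Hence $I_\delta\subseteq U$, and similarly $I_\gamma\subseteq W$.

Let $e\in U$ be a stage of a node $i\in C$, and let $w^e$ equal zero at $e$ and one elsewhere. Then
\[
\mathbf 1\{F_i(\sigma)\ne e\}=g(\sigma_U,w^e_U)\,h(\sigma_W,1)=\frac{g(\sigma_U,w^e_U)}{g(\sigma_U,1)},
\]
so the event $\{F_i=e\}$ is determined by $\sigma_U$. Likewise, it is determined by $\sigma_W$ if $e\in W$. Two non-empty events of these two kinds would intersect. All values taken by $F_i$ therefore belong to one group, which gives $I_i\subseteq U$ or $I_i\subseteq W$. By Lemma \ref{lem:common}, consecutive sets $I_i$ along the connecting sequence intersect. They all lie in $U$, contradicting $I_\gamma\subseteq W$. The final assertion follows as in Theorem \ref{th:undirected}.
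\end{proof}

\noindent Two binary examples show why activity must be checked segment by segment. First consider the edges $1\to3$, $1\to4$, $2\to3$ and $3\to4$, where $2\to3$ has the label $X_1=0$ and $3\to4$ has the label $X_1=1$. Each edge of $2\to3\to4$ is active at some outcome, but the path is active at none. The theorem gives $X_2\perp X_4$, a familiar type of independence that edge deletion misses \citep{Koller09}. Next, let the root nodes $1$ and $2$ be the parents of both $3$ and $4$. Let the stage of $3$ record only whether $(x_1,x_2)=(0,0)$, and the stage of $4$ only whether $(x_1,x_2)=(1,1)$. No single outcome makes $3\leftarrow1\to4$ or $3\leftarrow2\to4$ active. However, node $1$ is an ancestor of both $3$ and $4$, and $X_3\perp X_4$ is not implied.

\section{Axioms and the role of positivity}
In this section the premises are arbitrary saturated statements. We consider the usual axioms of context-specific independence, see \citet{Corander19} and \citet{Duarte21}.
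\begin{enumerate}
\item Independence is symmetric, and a statement with an empty side holds.
\item $X_A\perp X_{B\cup D}\mid X_S,c$ holds if and only if both $X_A\perp X_D\mid X_S,c$ and $X_A\perp X_B\mid X_{S\cup D},c$ hold (decomposition, weak union and contraction).
\item $X_A\perp X_B\mid X_{S\cup\{\zeta\}},c$ holds if and only if $X_A\perp X_B\mid X_S,c,X_\zeta=a$ holds for every value $a$ (specialization and absorption).
\end{enumerate}
We say that $X_A\perp X_B\mid X_S,c$ \textit{splits} a context $c'$ if $c'$ extends $c$, fixes all of $S$, and leaves at least one node of $A$ and one node of $B$ unfixed. The next theorem extends to contexts the completeness results of \citet{Malvestuto92} and \citet{Geiger93}, see also \citet{Niepert13}. Counterexamples supported on two outcomes go back to \citet{Sagiv81}.

\begin{theorem}
\label{th:zeros}
For a set $\Sigma$ of saturated statements and any statement $\tau$, the following are equivalent.
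\begin{itemize}
\item[(i)] Every distribution satisfying $\Sigma$, positive or not, satisfies $\tau$.
\item[(ii)] Every context split by $\tau$ is split by a member of $\Sigma$.
\item[(iii)] $\tau$ can be derived from $\Sigma$ using axioms 1--3.
\end{itemize}
\end{theorem}
\begin{proof}
The axioms are sound, so (iii) implies (i). Given a context $c'$ split by $\tau$, put equal mass on two outcomes in $c'$ that differ at every unfixed node. This distribution violates exactly the statements that split $c'$. Hence (i) implies (ii).

Assume (ii). By absorption, we may take $\tau$ to be $X_A\perp X_B\mid c$ with $A$ and $B$ non-empty, and we use induction on the number of unfixed nodes. Some premise splits $c$. Weak union and specialization turn it into $X_U\perp X_W\mid c$, where $U$ and $W$ are non-empty and partition $\Delta\setminus C$. Let $A_1,B_1$ be the intersections of $A,B$ with $U$, and $A_2,B_2$ their intersections with $W$.

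For each $x_W$, the statement $X_{A_1}\perp X_{B_1}\mid c,X_W=x_W$ splits only contexts split by $\tau$, so it is derivable by induction. The same holds with $U$ and $W$ interchanged. Omitting $c$ and writing sets for their variables, absorption gives
\[
U\perp W,\qquad A_1\perp B_1\mid W,\qquad A_2\perp B_2\mid U.
\]
Decomposition and contraction yield $A_1\perp B_1\cup W$ and $B_2\perp A_2\cup U$. The former gives $A_1\perp B_1\mid A_2$, which together with $A_2\perp B_1$ gives $A\perp B_1$. The latter gives $A\perp B_2\mid B_1$. One more contraction yields $A\perp B$.
\end{proof}

Without contexts, the additional consequences of positivity are captured by the intersection axiom alone \citep{Geiger93}. With contexts, no finite list of such axioms suffices. The proof combines the fact that labels can imply further labels \citep{Pensar15} with a cyclic argument in the manner of \citet{Studeny92}.

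\begin{theorem}
\label{th:axioms}
For every $k$ there is a binary SG implying a local statement that cannot be derived from it by rules which have at most $k$ premises and are sound for positive distributions. This holds even if arbitrary statements on the same variables may be used in intermediate steps.
\end{theorem}
\begin{proof}
Take variables $X_0,\ldots,X_n$ with $n\ge3$ and $2n-2\ge k$. The words $1^a0^{n-a}$ and $0^a1^{n-a}$ form an induced cycle of length $2n$ in the cube $\{0,1\}^n$. To each edge of the cycle associate $[0,j\mid c]$, where $j$ is the direction of the edge and $c$ fixes its other coordinates. Writing $f=x_0g+f_0$, with $g$ and $f_0$ functions on the cube, this statement equates the values of $g$ at the ends of the edge. A set $\Sigma$ of $2n-1$ of these statements thus implies the remaining one.

Consider at most $2n-2$ of the statements. Their edges form disjoint induced paths. The function $g$ is restricted only by being constant on each path, and $f_0$ is unrestricted. A pair can therefore be missing from $G_c$ only if it has the form $\{0,j\}$ and all cube edges in direction $j$ that agree with $c$ are among the chosen edges. The cycle contains no two opposite sides of a square, so $c$ must fix all other nodes. By Theorem \ref{th:undirected}, nothing is implied apart from the chosen statements, their symmetric forms and statements with an empty side. Consequently $\Sigma$, together with these trivial additions, is closed under every sound rule with at most $k$ premises.
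\end{proof}

\section{Complexity of the implication problem}
All variables in this section are binary. If every edge of an SG has boundedly many common neighbors, the model has polynomially many parameters, and $G_c$ can be computed from \eqref{eq:local} by Gaussian elimination. For dense graphs, the natural description lists in each context only the variables that it fixes, as in the wildcard notation of \citet{Pensar15}. We use this description unless stated otherwise.

Suppose first that every context in the SG fixes at most one variable. Given $\delta$ and $\gamma$, start from $T=\{\delta,\gamma\}$. Whenever the SG contains $[\alpha,\beta\mid X_\zeta=a]$ with $\alpha,\beta\in T$, add $\zeta$ to $T$ if it is absent, and \textit{mark} the assignment $X_\zeta=a$. Continue until nothing changes. We call the pair $\{\delta,\gamma\}$ \textit{blocked} if both values of some variable have been marked, or if the SG contains $[\alpha,\beta\mid\varnothing]$ with $\alpha,\beta\in T$.

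\begin{theorem}
\label{th:one}
Such an SG implies $[\delta,\gamma\mid c]$, for a context $c$ of any size, if and only if $\{\delta,\gamma\}$ is blocked or $c$ contains a marked assignment. Hence implication of statements $X_A\perp X_B\mid c$, and equality of two such models, can be decided in polynomial time.
\end{theorem}
\begin{proof}
Suppose that $\zeta$ is added to the current set $T'$ with the mark $X_\zeta=a_\zeta$. By \eqref{eq:local}, $\partial_{T'}f$ vanishes when $x_\zeta=a_\zeta$, so $\partial_{T'}f=\pm\mathbf 1\{x_\zeta\ne a_\zeta\}\,\partial_{T'\cup\{\zeta\}}f$. Every $f$ in the model therefore satisfies
\[
\partial_{\{\delta,\gamma\}}f=\pm\,\partial_Tf\prod_{\zeta\in T\setminus\{\delta,\gamma\}}\mathbf 1\{x_\zeta\ne a_\zeta\}.
\]
A missing edge within $T$ gives $\partial_Tf=0$. So does a node $\zeta$ with both values marked, because then $\partial_{T\setminus\{\zeta\}}f=0$. If the pair is not blocked, the marks outside $\{\delta,\gamma\}$ are exactly the $a_\zeta$, and the product vanishes on any context containing one of them. This proves sufficiency.

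Suppose that the pair is not blocked. Let $a_\delta$ and $a_\gamma$ be the marked values of $\delta$ and $\gamma$, chosen arbitrarily if there are none, and put $f=\prod_{\zeta\in T}\mathbf 1\{x_\zeta\ne a_\zeta\}$. For each statement of the SG, either its pair has a node outside $T$, on which $f$ does not depend, or its context is marked, and $f$ vanishes there. Thus $f$ belongs to the model. It violates $[\delta,\gamma\mid c]$ if $c$ contains no marked assignment.

The procedure computes $G_c$, so Theorem \ref{th:undirected} applies. Two models are equal exactly when each implies the defining statements of the other.
\end{proof}

\noindent As an example, $[1,2\mid X_3=0]$ and $[1,3\mid X_4=0]$ imply $[1,2\mid X_4=0]$. By Theorem \ref{th:zeros}, this inference fails without positivity. Allowing a second variable in each context already produces the full difficulty of the problem.

\begin{theorem}
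\label{th:complexity}
The following hold for binary variables.
\begin{itemize}
\item[(a)] Deciding whether an SG implies a statement, and deciding whether two SGs define the same model, are PSPACE-complete. This remains true if every context fixes at most two variables and the statement to be tested is $[\delta,\gamma\mid\varnothing]$.
\item[(b)] Implication in an LDAG is coNP-complete if each context in a label fixes all the other parents. In wildcard notation it is PSPACE-complete, even if every context fixes at most three variables.
\item[(c)] Implication from saturated statements without positivity is coNP-complete.
\end{itemize}
\end{theorem}
\begin{proof}
For (a), the equations \eqref{eq:local} form a matrix of exponential size whose entries are computable in polynomial time. The rank of an integer matrix is computable in space polylogarithmic in its size \citep{Allender99}. Recomputing entries when they are needed, we can thus decide in polynomial space whether adding a local statement increases the rank. This determines each context graph. An arbitrary statement is decided by running through the values of $X_S$ and applying Theorem \ref{th:undirected}.

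For (b), Theorem \ref{th:directed} shows that non-implication is witnessed by a value of $X_S$ and at most $2d$ directed paths, each with an outcome at which it is active. If the labels list full parent configurations, every stage containing several parent configurations is a component of an explicitly given graph. The witness can then be checked in polynomial time. In wildcard notation, equality of stages is a connectivity question in a graph of exponential size, which Savitch's theorem places in PSPACE.

The coNP-hardness in (b) is due to \citet{Corander19}, and can also be read from the criterion. Given a 3-CNF formula with $m$ clauses, take its variables as root nodes and add a chain $v_0\to\cdots\to v_m$. Make the variables of clause $k$ parents of $v_k$, and label $v_{k-1}\to v_k$ by the assignment falsifying that clause. The chain is active exactly at the satisfying assignments. Hence $X_{v_0}\perp X_{v_m}$ is implied if and only if the formula is unsatisfiable.

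For (c), a context violating condition (ii) of Theorem \ref{th:zeros} witnesses non-implication. By the same condition, statements $[\delta,\gamma\mid c_k]$ imply $[\delta,\gamma\mid\varnothing]$ exactly when the disjunction of the contexts $c_k$ is a tautology, which is coNP-hard to decide.

The two PSPACE-hardness assertions are proved in Appendix A.
\end{proof}

Since a local statement is implied exactly when adding it leaves the dimension unchanged, computing the dimension of an SGM from its wildcard description is also PSPACE-hard. This dimension is the quantity that enters the Bayesian information criterion used by \citet{Nyman14b}.

\section{Discussion}
Theorems \ref{th:undirected} and \ref{th:directed} give context-specific models the completeness property on which the interpretation of ordinary graphical models rests. In both classes, a graphical criterion identifies every implied marginal, conditional and context-specific independence, and almost every distribution has no others. Theorems \ref{th:convex} and \ref{th:events} determine how far non-hierarchical log-linear models containing the main effects can be interpreted through independence. For binary variables, the only extension beyond strata is to let a context tie other variables to the pair concerned.

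Some questions remain. We have not treated implication from arbitrary collections of unsaturated statements. The boundary between contexts of one and two variables has been established only for binary undirected models, and we have not determined the complexity for LDAGs whose wildcard contexts fix one or two variables. It would also be useful to have a single criterion for chain graphs that contains both separation theorems.

\appendix
\section*{Appendix A}
Proof of PSPACE-hardness in Theorem \ref{th:complexity}.

\medskip\noindent
We reduce from the following PSPACE-complete problem \citep{Gopalan09}. Given a 3-CNF formula $\psi$ on $n\ge2$ variables and two satisfying assignments $s$ and $t$, decide whether they are joined by a sequence of satisfying assignments in which one variable changes at a time. Let $K$ be the set of assignments joined to $s$ in this way.

\medskip\noindent\textit{Strata as moves.}
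A \textit{move} $(\alpha,\beta;\zeta;\eta)$ adds or removes the node $\zeta$ in any set that contains $\alpha$ and $\beta$ but not $\eta$. The condition on $\eta$ may be omitted. Applying M\"obius inversion to \eqref{eq:local} over the unfixed coordinates shows that $[\alpha,\beta\mid X_\zeta=1,X_\eta=0]$ is equivalent to
\begin{equation}
\label{eq:move}
\phi_A+\phi_{A\cup\{\zeta\}}=0\qquad\text{for all }A\text{ with }\alpha,\beta\in A\text{ and }\zeta,\eta\notin A.
\end{equation}
Similarly, $[\alpha,\beta\mid\varnothing]$ says that $\phi_A=0$ whenever $\alpha,\beta\in A$. We will specify a list of moves and a list of \textit{terminal pairs}, and take the corresponding statements as our SG. A set containing a terminal pair is called terminal.

The model forces $\phi_A=0$, for $|A|\ge2$, if and only if moves lead from $A$ to a terminal set. Sufficiency follows from \eqref{eq:move}. If no terminal set is reachable, put $\phi_B=(-1)^{|B|}$ for the sets $B$ reachable from $A$, and $\phi_B=0$ for all other sets. As moves are reversible, this satisfies every restriction.

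\medskip\noindent\textit{Construction.}
Let $y$ and $z$ be two vectors of $n$ Boolean variables. Let $\Phi(y,z)$ be a CNF formula of polynomial size stating that $\psi(y)$ and $\psi(z)$ hold and that $y$ and $z$ differ in at most one position. Include in it the clauses $y_i\vee\bar y_i$ and $z_i\vee\bar z_i$ for all $i$. Form a list of clauses $\Gamma_1,\ldots,\Gamma_m$ consisting of the $n$ unit clauses expressing $z=s$, then the clauses of $\Phi$, and finally the $n$ unit clauses expressing $y=t$.

The nodes are $o,p_0,\ldots,p_m$ and the $4n$ literals of $y$ and $z$. The nodes $p_k$ record the position of a marker, a device similar to the clock of \citet{Feynman86}. For each $k$ and each literal $\lambda$ of $\Gamma_k$, include the moves
\[
(p_{k-1},\lambda;\,p_k;\,p_{k-2})\qquad\text{and}\qquad(p_k,\lambda;\,p_{k-1};\,p_{k+1}),
\]
omitting conditions on nodes whose index is out of range. We call $p_0$, $p_n$ and $p_{m-n}$ \textit{stations}. For each literal $\lambda$ of $y$, include $(o,p_n;\lambda;\bar\lambda)$. For each literal $\lambda$ of $z$, include $(o,p_0;\lambda;\bar\lambda)$ and $(o,p_{m-n};\lambda;\bar\lambda)$. The terminal pairs are $\{o,p_m\}$, all pairs $\{\lambda,\bar\lambda\}$, and all pairs $\{p_0,p_k\}$ with $k\ge2$.

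Call a set \textit{valid} if it contains $o$, has no complementary literals, and its marker nodes form one of
\[
\{p_0\},\ \{p_0,p_1\},\ \{p_1\},\ \{p_1,p_2\},\ \ldots,\ \{p_m\}.
\]
Moves preserve validity. In a valid set they shift the marker one step along this list, or change a literal. Each of the two steps between $\{p_{k-1}\}$ and $\{p_k\}$ is possible, in either direction, exactly when a literal of $\Gamma_k$ is present. The literals describe partial assignments of $y$ and $z$. The former can be changed freely when $p_n$ is present, and the latter when $p_0$ or $p_{m-n}$ is present. Otherwise they cannot change. No two stations are present simultaneously, and a valid set is terminal exactly when it contains $p_m$.

\medskip\noindent\textit{Correctness.}
We claim that $t\in K$ if and only if every set containing $\{o,p_0\}$ can reach a terminal set.

Suppose that $t\in K$. A non-terminal set containing $\{o,p_0\}$ is valid. Set $z=s$ and move the marker to $p_n$. For each successive assignment $u$ on a sequence from $s$ to $t$, set $y=u$, move to $p_{m-n}$, set $z=u$, and return to $p_n$ unless $u=t$. The formula $\Phi$ holds during every crossing. Once $y=t$, the marker can continue to $p_m$.

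Conversely, consider any sequence of moves from $\{o,p_0\}$. We show by induction along it that $z$ is a complete assignment in $K$ whenever $p_n$ is present, and that $y$ is a complete assignment in $K$ whenever $p_{m-n}$ is present. Neither assignment changes while the respective station is present, so only arrivals need to be checked. The literals stay fixed between leaving one station and arriving at the next, which settles a return to the same station. If the two stations differ, the fixed literals satisfy all clauses between them. An arrival at $p_n$ from $p_0$ therefore has $z=s$. A crossing between $p_n$ and $p_{m-n}$ has complete assignments satisfying $\Phi(y,z)$. One of them is in $K$ by induction, and hence so is the other. Finally, to reach $p_m$ the marker must pass the last $n$ clauses after its last visit to $p_{m-n}$. This gives $t=y\in K$ and proves the claim.

It follows that the SG implies $[o,p_0\mid\varnothing]$ if and only if $t\in K$. Equivalently, adding this statement leaves the model unchanged if and only if $t\in K$. The construction takes polynomial time and each context fixes at most two variables, which proves hardness in (a).

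\medskip\noindent\textit{The directed case.}
Add a node $\omega$, and join all nodes by a complete unlabeled acyclic graph. Add a final node $\nu$ having all others as parents. For each move $(\alpha,\beta;\zeta;\eta)$, label $\zeta\to\nu$ with the context $X_\alpha=X_\beta=1$, $X_\eta=0$. For each terminal pair $\{\alpha,\beta\}$, label $\omega\to\nu$ with $X_\alpha=X_\beta=1$. Identify an outcome of the original nodes with the set $A$ of nodes having value one. The configurations $(A,X_\omega=0)$ and $(A,X_\omega=1)$ share a stage of $\nu$ exactly when $A$ can reach a terminal set. By the claim, the LDAG implies $[\nu,\omega\mid X_o=X_{p_0}=1]$ if and only if $t\in K$. This proves hardness in (b). \qed

\end{document}
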